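# Bayes as the Limit of SAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-aware minimization (SAM) is known to arise from a relaxation of the Gaussian variational objective, but a relaxation only gives a bound. We show that the max-loss can recover Bayes exactly. When SAM with a learned ellipsoid is nested $K$ times, its value converges to the negative log marginal likelihood, and random points on its ellipsoids reproduce the posterior. Neither convexity nor smoothness is needed, and deep ReLU networks are covered. With $P$ parameters, $\tilde O(P/\varepsilon^3)$ rounds give an error of $\varepsilon$ nats per parameter, and $\Omega(P/\varepsilon)$ rounds are necessary. The optimal convex relaxation can leave a gap of order $P$ however often it is nested.

## 1 Introduction

SAM (Foret et al., 2021) judges a parameter by the largest loss in its neighborhood, whereas Bayes integrates over parameters. Möllenhoff & Khan (2023) related the two by replacing the expected negative-loss under a Gaussian with its Fenchel biconjugate. This leaves two gaps between SAM and Bayes: one from the relaxation and one from the Gaussian family. They found the first to be small in a two-dimensional example. It remained open whether the gaps are an unavoidable price of taking a maximum.

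We show that both gaps can be closed at once. We split the prior variance over $K$ rounds and solve a SAM problem in each, letting the neighborhood depend on the earlier perturbations. The resulting objective consists of the loss, weight decay and log-volumes, and contains no expectation. Its value converges to the exact negative log marginal likelihood (Theorem 2). The number of rounds needed is linear in $P$, up to logarithms of the sample size and the Lipschitz constant.

SAM's own operations therefore suffice to optimize the Bayesian criterion itself. They also recover posterior uncertainty, including for multimodal posteriors (Theorem 3). The linear number of rounds is optimal, and convergence fails if we use diagonal ellipsoids or replace the hard radius by the biconjugate (Theorem 4).

Several ingredients come from earlier work. Hochreiter & Schmidhuber (1997) rewarded the volume of a flat region, and Kwon et al. (2021) and Kim et al. (2022) used ellipsoids in SAM. For convex losses, one of our rounds is essentially the John ellipsoid problem of Alonso-Gutiérrez et al. (2018). A recent comparison of SAM with divergence-based objectives (Jamoussi & Kountouris, 2026) is local and of second order. The closest idea is that of Kohn & Serfaty (2010), who obtained parabolic equations as limits of deterministic games in a fixed dimension. What is new here is that SAM forms such a game for Bayes, and that we determine how its length must grow with the dimension. The proof adapts ideas from the central limit theorem of Zhai (2018), stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022), and the analysis of diffusion samplers by Benton et al. (2024).

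## 2 Bayes as the Limit of SAM

Let $\ell:\mathbb R^P\to\mathbb R$ be the training loss, summed over examples. We take the prior $\gamma=\mathcal N(0,I)$, since an affine change of variables handles other Gaussian priors. The Bayes objective has optimal value and optimizer

$$
F=\min_q\ \mathbb E_q[\ell]+\mathrm{KL}(q\,\|\,\gamma)=-\log\int e^{-\ell}\,d\gamma,\qquad d\pi=e^{F-\ell}\,d\gamma .
$$

Throughout, $Z\sim\mathcal N(0,I)$, and $C,c>0$ are absolute constants that may change from line to line.

One round of SAM picks an ellipsoid $\{m+Au:\|u\|\le\sqrt P\}$, with $A$ symmetric. It pays the largest regularized loss on the ellipsoid, minus a normalized log-volume:

$$
(S_hg)(x)=\inf_{m,\ 0\prec A\preceq2\sqrt hI}\ \ \sup_{\|u\|\le\sqrt P}\ g(m+Au)+c_h(x,m+Au,A), \tag{1}
$$

$$
c_h(x,\theta,A)=\frac{\|\theta-x\|^2}{2h}-\log\det\frac A{\sqrt h}-\frac P2 .
$$

For $x=0$ and a fixed $A=\rho I/\sqrt P$, this is SAM with radius $\rho$, applied to the loss with its weight decay included. The normalization is chosen so that every random vector $\xi$ with mean $0$ and covariance $I$ satisfies

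$$
\mathbb E\,c_h(x,m+A\xi,A)=\mathrm{KL}\big(\mathcal N(m,A^2)\,\|\,\mathcal N(x,hI)\big). \tag{2}
$$

A *schedule* is a list $h_1,\dots,h_K>0$ with sum at most one. *Nested SAM* is the objective

$$
\mathcal E_K=(S_{h_1}S_{h_2}\cdots S_{h_K}\ell)(0). \tag{3}
$$

It is the value of a game that starts at $\theta_0=0$. In round $k$, a learner picks $(m_k,A_k)$, and an adversary picks $\theta_k$ in the corresponding ellipsoid. The learner's cost is $\ell(\theta_K)+\sum_kc_{h_k}(\theta_{k-1},\theta_k,A_k)$.

### 2.1 From max-loss to expected-loss via nesting

Why should repeated maxima produce an average? By moving the center of the ellipsoid, the learner cancels the linear part of the loss. By changing its shape, the learner makes the quadratic part constant on the boundary. The log-volume then contributes the trace of the Hessian, as Gaussian noise would.

The difficulty is the remainder, because the adversary can spend its whole radius in one direction. We show that a further change of shape controls it.

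**Theorem 1.** *Let $g$ be concave and $\Lambda$-Lipschitz. Let $n\ge6$, and let $h_1,\dots,h_n>0$ have sum $s$ and be at most $3s/n$. Then, for every $x$,*

$$
(S_{h_1}\cdots S_{h_n}g)(x)\le\mathbb E\Big[\sup_\epsilon\ g(x+\sqrt sZ+\epsilon)-\frac{\|\epsilon\|^2}{4s}\Big]+C\,\frac{P^2}n\log^2\Big(2+\frac nP\Big).
$$

*The learner can achieve this bound while keeping the center in round $j$ within $2\Lambda h_j$ of the current point.*

The proof is in App. A. The right-hand side is a Gaussian draw followed by a proximal ascent, the two operations combined in the bSAM algorithm of Möllenhoff & Khan. Concavity will not restrict us: after a slight smoothing, a change of variables turns any loss into a concave one (App. B).

### 2.2 Nested SAM recovers the marginal likelihood

Given $L\ge1$, we use the schedule

$$
\eta=\frac LK,\qquad \tau_k=e^{k\eta-L/2},\qquad t_k=\frac1{1+\tau_k-\tau_0},\qquad h_k=t_{k-1}-t_k . \tag{4}
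$$

Here $t_k$ is the prior variance that remains after $k$ rounds. The next theorem is the main result.

**Theorem 2.** *Assume one of the following.*

*(a) The loss is continuous and nonnegative. For some $M\ge10(K+P+F)$ and $\Lambda\ge1$, it is at most $\Lambda$ and $\Lambda$-Lipschitz on $\{\|\theta\|\le7M\}$. Set $L=8\log(\Lambda M)$.*

*(b) The loss is $\Lambda$-Lipschitz on $\mathbb R^P$ with $\Lambda=\sqrt P$. Set $L=2\log(K/P)$.*

*If $L\ge1$ and $K\ge64PL^3$, then the schedule (4) gives*

$$
|\mathcal E_K-F|\ \le\ \Delta:=C\,L^2\,P\,\Big(\frac PK\Big)^{1/3}.
$$

The upper bound on $\mathcal E_K$ is proved in App. C and the lower bound in App. D.

Case (a) covers a ReLU network of depth $D$, trained with cross-entropy on $N$ inputs of norm at most one. Restricting the integral to the unit ball shows that $F$ is at most polynomial in $N$ and $P$. We can take $\Lambda=NM^{O(D)}$, so $L=O(D\log(NPK))$. Hence $\mathcal E_K\to F$ for every such network and dataset, and $O(PL^6/\varepsilon^3)$ rounds give an error of $\varepsilon P$. These losses can grow faster than any quadratic, in which case the biconjugate gives no finite bound.

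## 3 Nested SAM to Obtain the Posterior

The ellipsoids also describe uncertainty. Fix a strategy for the learner, and replace the adversary by $\theta_k=m_k+A_kU_k$. The $U_k$ are independent and uniform on the sphere of radius $\sqrt P$.

**Theorem 3.** *In the setting of Theorem 2, take any measurable strategy whose worst-case cost is at most $F+\Delta$. For every $\Lambda$-Lipschitz $\phi:\mathbb R^P\to[0,P]$,*

$$
\mathbb E\,\phi(\theta_K)\le\log\mathbb E_\pi e^{\phi}+2\Delta .
$$

*If $\phi$ takes values in $[0,1]$, then $|\mathbb E\,\phi(\theta_K)-\mathbb E_\pi\phi|\le3\sqrt\Delta$.*

App. C constructs such a strategy, and App. D proves the theorem. The first inequality is the Donsker–Varadhan form of the bound $\mathrm{KL}\le2\Delta$, restricted to Lipschitz test functions. For a fixed network, the law of $\theta_K$ therefore converges weakly to the exact posterior. In particular, its predictive probabilities converge to the Bayesian ones.

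## 4 Lower Bounds

We now ask whether a shorter or simpler construction would work. For comparison, one round of the relaxation of Möllenhoff & Khan (2023), with full covariance, is

$$
(R_hg)(x)=\inf_{q\text{ Gaussian}}\ \ \inf_{p\ge g,\ p\text{ quadratic}}\ \mathbb E_q[p]+\mathrm{KL}\big(q\,\|\,\mathcal N(x,hI)\big).
$$

By their Theorem 1, the inner infimum is minus the biconjugate of $\mathbb E_q[-g]$.

**Theorem 4.** *Let $P$ exceed an absolute constant, and fix any $K$ and any schedule. Each statement below holds for some bounded, nonnegative, $\sqrt P$-Lipschitz loss, even if the restriction $A\preceq2\sqrt hI$ is dropped.*

*(i) Nested SAM has $\mathcal E_K-F\ge cP\min(1,P/K)$.*

*(ii) If $A$ must be diagonal, then $\mathcal E_K-F\ge cP$.*

*(iii) The nested relaxation has $(R_{h_1}\cdots R_{h_K}\ell)(0)-F\ge cP$.*

The proof is in App. E. Part (i) and Theorem 2(b) give an exact threshold.

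**Corollary.** *Let $P$ exceed an absolute constant. With the best schedule, the worst value of $|\mathcal E_K-F|/P$ over $\sqrt P$-Lipschitz losses tends to zero if and only if $K/P\to\infty$.*

Part (iii) separates the proximal and trust-region forms of SAM, which Möllenhoff & Khan matched at stationary points. Without a hard radius, the adversary can spend its variance on rare, very large jumps. Its perturbations then never add up to Gaussian noise.

## 5 Discussion

A max-loss over ellipsoids, corrected by their volume, is a consistent discretization of Bayesian integration. The gap between SAM and Bayes can therefore be removed without giving up the max-loss, and the number of rounds this takes is set by the number of parameters.

The results concern the objective with exact maximization and full matrices. They do not analyze the one-step ascent used in practice, and they do not give an efficient algorithm. The dependence on the accuracy is also not settled: for small $\varepsilon$, the necessary number of rounds lies between $\Omega(P/\varepsilon)$ and $\tilde O(P/\varepsilon^3)$.

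## References

- Alonso-Gutiérrez, D., González Merino, B., Jiménez, C. H., Villa, R. John's ellipsoid and the integral ratio of a log-concave function. *J. Geom. Anal.*, 2018.
- Benton, J., De Bortoli, V., Doucet, A., Deligiannidis, G. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.
- El Alaoui, A., Montanari, A. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.
- Foret, P., Kleiner, A., Mobahi, H., Neyshabur, B. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.
- Hargé, G. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Relat. Fields*, 2004.
- Hochreiter, S., Schmidhuber, J. Flat minima. *Neural Computation*, 1997.
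- Jamoussi, N., Kountouris, M. Explaining f-divergence-based regularization via local curvature and sharpness-aware minimization. arXiv:2609.09367, 2026.
- Kim, M., Li, D., Hu, S. X., Hospedales, T. Fisher SAM: Information geometry and sharpness aware minimisation. *ICML*, 2022.
- Kohn, R. V., Serfaty, S. A deterministic-control-based approach to fully nonlinear parabolic and elliptic equations. *Comm. Pure Appl. Math.*, 2010.
- Kwon, J., Kim, J., Park, H., Choi, I. K. ASAM: Adaptive sharpness-aware minimization for scale-invariant learning of deep neural networks. *ICML*, 2021.
- Liptser, R. S., Shiryaev, A. N. *Statistics of Random Processes I*. Springer, 2001.
- Möllenhoff, T., Khan, M. E. SAM as an optimal relaxation of Bayes. *ICLR*, 2023.
- Watson, G. N. *A Treatise on the Theory of Bessel Functions*. Cambridge, 1944.
- Zhai, A. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Relat. Fields*, 2018.

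# Appendix

## A Proof of Theorem 1

Write

$$
G_\sigma f(x)=\mathbb Ef(x+\sqrt\sigma Z),\qquad Q_\lambda g(x)=\sup_\epsilon\ g(x+\epsilon)-\frac{\|\epsilon\|^2}{2\lambda},\qquad \Phi_{\sigma,\lambda}=G_\sigma Q_\lambda g .
$$

The function $f=Q_\lambda g$ is minus the Moreau envelope of $-g$. It is concave and $\Lambda$-Lipschitz, its gradient is $1/\lambda$-Lipschitz, and the supremum is attained at $\epsilon=\lambda\nabla f(x)$. Reusing this $\epsilon$ gives

$$
Q_{\lambda+\mu}g\ \ge\ f+\frac{\lambda\mu}{2(\lambda+\mu)}\|\nabla f\|^2\ \ge\ f+\frac\mu4\|\nabla f\|^2\qquad(0<\mu\le\lambda). \tag{5}
$$

**Lemma 1.** *Let $\Phi=G_\sigma f$, $H=\nabla^2\Phi(x)$ and $\Gamma=G_\sigma(\nabla f\nabla f^\top)(x)$. The remainder $\mathrm{Rem}(w)=\Phi(x+w)-\Phi(x)-\langle\nabla\Phi(x),w\rangle-\frac12w^\top Hw$ satisfies*

$$
|\mathrm{Rem}(w)|\le\omega(\|w\|^2/\sigma)\sqrt{w^\top\Gamma w},\qquad\omega(z)=\sqrt{e^z-1-z}.
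$$

*Proof.* For $\alpha\in[0,1]$, let $X=\alpha\langle w,Z\rangle/\sqrt\sigma$, which has variance $z=\alpha^2\|w\|^2/\sigma$. A shift of the Gaussian density and integration by parts give

$$
\frac d{d\alpha}\mathrm{Rem}(\alpha w)=\mathbb E\big[\langle\nabla f(x+\sqrt\sigma Z),w\rangle\,(e^{X-z/2}-1-X)\big].
$$

The last factor has second moment $e^z-1-z$. Apply Cauchy–Schwarz and integrate over $\alpha$. ∎

**Lemma 2.** *If $\sigma\ge16hP$, $\lambda\ge2h$ and $0<\mu\le\lambda$, then*

$$
S_h\Phi_{\sigma,\lambda}\le\Phi_{\sigma+h,\lambda+\mu}+C\kappa,\qquad\kappa=\frac{P^2h^3}{\mu\sigma^2},
$$

*and this is achieved with $\|m-x\|\le2\Lambda h$.*

*Proof.* Let $\Phi=\Phi_{\sigma,\lambda}$ and $v=\nabla\Phi(x)$. The Hessian of $\Phi$ lies between $-I/\lambda$ and $0$ everywhere.

**When $h\|v\|^2>P$.** Take $m=x-hv$ and $A=\sqrt hI$. Since $\Phi$ lies below its tangent at $x$,

$$
S_h\Phi(x)\le\Phi(x)-\tfrac h2\|v\|^2\le\Phi(x)-\tfrac P2\le G_h\Phi(x)\le\Phi_{\sigma+h,\lambda+\mu}(x).
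$$

**When $h\|v\|^2\le P$.** Put $J=H+\frac\mu{8h}\Gamma\succeq-\frac1{2h}I$. We have $\omega(z)\le z$ on $[0,1]$. Lemma 1 and the AM–GM inequality therefore give

$$
\Phi(x+w)\le\Phi(x)+\langle v,w\rangle+\tfrac12w^\top Jw+C\kappa\qquad\text{for }\|w\|\le4\sqrt{hP}.
$$

Choose $A=(I/h+J)^{-1/2}\preceq\sqrt{2h}\,I$ and $m=x-A^2v$. The ellipsoid lies within $(2+\sqrt2)\sqrt{hP}$ of $x$, so the last bound applies on it. Completing the square, we get

$$
S_h\Phi(x)\le\Phi(x)+\tfrac12\log\det(I+hJ)+C\kappa\le\Phi(x)+\tfrac h2\operatorname{tr}H+\tfrac\mu{16}\operatorname{tr}\Gamma+C\kappa .
$$

We compare this with a Gaussian step. For $\alpha=h/\sigma\le1/(16P)$,

$$
\mathbb E\,\omega(\alpha\|Z\|^2)^2=(1-2\alpha)^{-P/2}-1-\alpha P\le4\alpha^2P^2 .
$$

By Lemma 1 and Cauchy–Schwarz, $\mathbb E|\mathrm{Rem}(\sqrt hZ)|\le2\alpha P\sqrt{h\operatorname{tr}\Gamma}\le\frac\mu{16}\operatorname{tr}\Gamma+C\kappa$. Hence

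$$
S_h\Phi(x)\le G_{\sigma+h}f(x)+\tfrac\mu8\operatorname{tr}\Gamma+C\kappa .
$$

The density of $\mathcal N(0,\sigma I)$ is at most $(1+\alpha)^{P/2}\le2$ times that of $\mathcal N(0,(\sigma+h)I)$. So $\operatorname{tr}\Gamma\le2G_{\sigma+h}(\|\nabla f\|^2)(x)$, and (5) completes the proof. ∎

**Proof of the theorem.** Start with $\sigma_0=48Ps/n$ and $\lambda=s$. The Hessian bound gives

$$
g\le Q_sg\le\Phi_{\sigma_0,s}+24P^2/n .
$$

The operator $S_h$ is monotone and commutes with adding constants. We can therefore apply Lemma 2 to the rounds $j=n,\dots,1$ in turn, with

$$
\sigma^{(j)}=\sigma_0+\sum_{i>j}h_i,\qquad\mathcal L=\sum_j\frac{h_j}{\sigma^{(j)}},\qquad\mu_j=\frac{s\,h_j}{\mathcal L\,\sigma^{(j)}} .
$$

Its hypotheses hold because $h_j\le3s/n\le s/2$ and $\sum_j\mu_j=s$. Since $h_j/\sigma^{(j)}\le1/16$, we have $\mathcal L\le2\log(1+s/\sigma_0)\le2\log(2+n/P)$. The errors add up to

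$$
\frac{CP^2\mathcal L}s\sum_j\frac{h_j^2}{\sigma^{(j)}}\le\frac{CP^2\mathcal L^2}n .
$$

The final function is $\Phi_{\sigma_0+s,2s}$. By concavity it is at most $\Phi_{s,2s}$, which is the expectation in the theorem. ∎

## B Reduction to a Concave Loss

We use the Appell transform of the heat equation, which also preserves the game. Let $\ell'$ be either a Lipschitz loss, or a continuous loss on a ball extended by $+\infty$. Denote its Bayes value and posterior by $F'$ and $\pi'$. For $r\ge0$, define the convex function

$$
\psi_r(y)=\log\int e^{\langle y,\theta\rangle-r\|\theta\|^2/2}\,d\pi'(\theta).
$$

It satisfies $e^{\psi_r}=G_se^{\psi_{r+s}}$. For $t=1/(1+r)$, expanding the Gaussian density gives

$$
\ell'_t(x):=-\log\mathbb E\,e^{-\ell'(x+\sqrt tZ)}=F'-\psi_r(x/t)+\frac{\|x\|^2}{2t}+\frac P2\log t .
$$

Put $s_k=\tau_k-\tau_{k-1}$, $R=\tau_K-\tau_0$ and $y_k=\theta_k/t_k$. Then $1/t_k=1/t_{k-1}+s_k$ and $h_k=s_kt_{k-1}t_k$. Consequently,

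$$
\frac{\|\theta_k-\theta_{k-1}\|^2}{2h_k}+\frac{\|\theta_k\|^2}{2t_k}=\frac{\|y_k-y_{k-1}\|^2}{2s_k}+\frac{\|\theta_{k-1}\|^2}{2t_{k-1}},\qquad
\frac{A_k}{\sqrt{h_k}}=\frac{A_k/t_k}{\sqrt{s_k}}\sqrt{\frac{t_k}{t_{k-1}}}.
$$

Summing over the rounds shows that, along every path,

$$
\ell'_{t_K}(\theta_K)+\sum_kc_{h_k}(\theta_{k-1},\theta_k,A_k)=F'-\psi_R(y_K)+\sum_kc_{s_k}(y_{k-1},y_k,A_k/t_k). \tag{6}
$$

In the coordinates $y$, we thus have the same game with steps $s_k$ and the concave loss $-\psi_R$. Since $1\le t_{k-1}/t_k\le e^\eta\le e^{1/2}$, every shape $A\preceq2\sqrt{s_k}I$ is allowed in these coordinates, and every allowed shape satisfies $A\preceq3\sqrt{s_k}I$.

We record two estimates. First, $t_K\le\tau_0$, and $\tau_0$ equals $(\Lambda M)^{-4}$ in case (a) and $P/K$ in case (b). In both cases,

$$
\Lambda\sqrt{\tau_0P}+\Lambda^2\tau_0+P\tau_0\le3P\sqrt{P/K}. \tag{7}
$$

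Second, in case (a), Gaussian concentration gives

$$
e^{F+P}\,\gamma(\|\theta\|>M)\le e^{M-M^2/3}\le1/K. \tag{8}
$$

## C Proof of the Upper Bound in Theorem 2

Let $\ell'$ be the restriction of $\ell$ to $\{\|\theta\|\le M\}$. In case (a), (8) gives $F'\le F+2/K$. In case (b), choose $M$ large enough for the same bound to hold.

Let $V=\mathbb E_{\pi'}\|\theta\|^2$. We have $\tau_0V\le3P$. In case (a), this follows from $V\le M^2$. In case (b), integration by parts gives $\mathbb E_\pi\|\theta\|^2=P-\mathbb E_\pi\langle\theta,\nabla\ell\rangle$, and so $V\le\mathbb E_\pi\|\theta\|^2\le3P$.

**Blocks.** Set $n=\lceil P^{1/3}K^{2/3}\rceil\ge16$ and $\delta=n\eta\le2L(P/K)^{1/3}\le\frac12$. Divide the rounds into $B\le K/n$ consecutive blocks of between $n$ and $2n$ rounds. Let $T_0<\dots<T_B$ be the values of $\tau_k$ at the block boundaries. The total step of block $b$ is

$$
\bar s_b=T_b-T_{b-1}\le4\delta T_{b-1}.
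$$

Within a block, the steps $s_k$ differ by a factor of at most $e^{2\delta}<3$. Theorem 1 therefore applies to each block, with an error of at most $CP^2L^2/n$.

**The strategy.** Consider a block with total step $s$, a concave $M$-Lipschitz terminal loss $g$, and starting point $z$. Given $\|a\|\le M$, the learner simulates the strategy of Theorem 1 for $g+\langle a,\cdot\rangle$, started at $z+sa$. It shifts each ellipsoid by $-a$ times the sum of the later steps in the block.

Expanding the squares shows that the actual cost equals the simulated cost minus $\langle a,z\rangle+s\|a\|^2/2$. Up to the error in Theorem 1, the cost is therefore at most

$$
\mathcal T^a_sg(z)=G_sQ_{2s}\big(g+\langle a,\cdot\rangle\big)(z+sa)-\langle a,z\rangle-\tfrac s2\|a\|^2 .
$$

The center in round $k$ is within $5Ms_k$ of the current point. The function $\mathcal T^a_sg$ is concave. It is also $M$-Lipschitz, because the linear terms in $z$ cancel.

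Define $g_B=-\psi_R$ and $g_{b-1}=\min_{\|a\|\le M}\mathcal T^a_{\bar s_b}g_b$. These functions are all concave and $M$-Lipschitz. Choose a minimizing $a$ measurably at the start of each block. The resulting strategy has cost, in the coordinates $y$, at most

$$
g_0(0)+CKP^2L^2/n^2\le g_0(0)+CL^2P(P/K)^{1/3}. \tag{9}
$$

**Bounding $g_0(0)$.** Draw $\theta\sim\pi'$, and let $Y_r$ be $r\theta$ plus an independent Brownian motion. In the filtration $(\mathcal F_r)$ of $Y$, the posterior mean $a_r=\mathbb E[\theta\mid\mathcal F_r]=\nabla\psi_r(Y_r)$ is a martingale with $\|a_r\|\le M$. The innovation $W_r=Y_r-\int_0^ra_{r'}\,dr'$ is a Brownian motion in the same filtration (Liptser & Shiryaev, 2001, Ch. 7).

Itô's formula gives $d\psi_r(Y_r)=\langle a_r,dW_r\rangle+\frac12\|a_r\|^2dr$. Together with the martingale property, this yields

$$
\mathbb E\psi_R(Y_R)=\frac12\int_0^R\mathbb E\|a_r\|^2dr,\qquad\mathbb E\langle a_R,Y_R-W_R\rangle=\int_0^R\mathbb E\|a_r\|^2dr. \tag{10}
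$$

Write $a^b$ for $a_r$ at $r=T_b-\tau_0$. Let $\Delta a^b$ and $\Delta W^b$ be the increments over block $b$, and put $g^\circ(a)=\sup_z\,[g(z)+\langle a,z\rangle]$. For all $z'$,

$$
g_b(z')+\langle a^{b-1},z'\rangle\le g_b^\circ(a^b)-\langle\Delta a^b,z'\rangle .
$$

Applying $Q_{2\bar s_b}$ adds $\bar s_b\|\Delta a^b\|^2$ to the affine right-hand side. Evaluate the resulting inequality at $z'=z+\bar s_ba^{b-1}+\Delta W^b$, and take the conditional expectation $\mathbb E_{b-1}$ at the start of the block. The increment $\Delta a^b$ has conditional mean zero, so $z$ disappears from the right-hand side. Taking the supremum over $z$ gives

$$
g_{b-1}^\circ(a^{b-1})\le\mathbb E_{b-1}\big[g_b^\circ(a^b)-\langle\Delta a^b,\Delta W^b\rangle+\bar s_b\|\Delta a^b\|^2\big]-\tfrac12\bar s_b\|a^{b-1}\|^2 .
$$

We sum these inequalities, using

$$
g_0(0)\le g_0^\circ(a^0),\qquad g_B^\circ(a_R)=\langle a_R,Y_R\rangle-\psi_R(Y_R),\qquad\sum_b\mathbb E\langle\Delta a^b,\Delta W^b\rangle=\mathbb E\langle a_R,W_R\rangle .
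$$

By (10), and since $\mathbb E\|a_r\|^2$ is nondecreasing,

$$
g_0(0)\le\frac12\int_0^R\mathbb E\|a_r\|^2dr-\frac12\sum_b\bar s_b\mathbb E\|a^{b-1}\|^2+\sum_b\bar s_b\mathbb E\|\Delta a^b\|^2\le\frac32\sum_b\bar s_b\mathbb E\|\Delta a^b\|^2 .
$$

Let $e_b=\mathbb E\|\theta-a^b\|^2$, so that $\mathbb E\|\Delta a^b\|^2=e_{b-1}-e_b$. Comparing the posterior mean with the estimators $0$ and $Y_r/r$ gives $T_be_b\le P+\tau_0V\le4P$. Summation by parts now yields

$$
g_0(0)\le6\delta\sum_bT_{b-1}(e_{b-1}-e_b)\le24\delta P\Big(1+\sum_b\frac{T_b-T_{b-1}}{T_b}\Big)\le24\delta P(1+L). \tag{11}
$$

**Returning to $\ell$.** Under this strategy, $\|y_K\|\le5MR+2\sqrt{KPR}$. In case (a), it follows that $\|\theta_K\|=\|y_K\|/(1+R)\le6M$. In both cases, therefore, $\ell'(\theta)\ge\ell(\theta_K)-\Lambda\|\theta-\theta_K\|$ for all $\theta$. Gaussian concentration gives

$$
\ell(\theta_K)\le\ell'_{t_K}(\theta_K)+\Lambda\sqrt{t_KP}+\Lambda^2t_K/2 .
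$$

Combining this with (6), (7), (9) and (11) proves that $\mathcal E_K\le F+\Delta$. ∎

## D Proof of the Lower Bound in Theorem 2 and of Theorem 3

Write $X\le_{\rm cx}X'$ if $\mathbb E\psi(X)\le\mathbb E\psi(X')$ for all convex $\psi$. We use the theorem of Hargé (2004): if $X$ is centered and has a log-concave density with respect to the law of a centered Gaussian $X'$, then $X\le_{\rm cx}X'$.

**Lemma 3.** *Let $U$ be uniform on the sphere of radius $\sqrt P$ and independent of $Z$. For $v\ge2$,*

$$
U+\sqrt vZ\le_{\rm cx}\sqrt{v+1+2/v}\;Z .
$$

*Proof.* The product formula for Bessel functions (Watson, 1944, §15.41) gives $\mathbb Ee^{\langle y,U\rangle}=\prod_j(1+\alpha_j\|y\|^2)$ with $\alpha_j>0$. The second-order term shows that $\sum_j\alpha_j=\frac12$. The logarithm of the product therefore has Hessian at most $I$.

The density of $U+\sqrt vZ$ is proportional to $e^{-\|y\|^2/(2v)}\,\mathbb Ee^{\langle y,U\rangle/v}$. Its negative logarithm has Hessian at least $(1/v-1/v^2)I\succeq(v+1+2/v)^{-1}I$, so Hargé's theorem applies. ∎

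Let $\phi$ be as in Theorem 3. In case (b), put $\ell'=\ell+\phi$. In case (a), put $\ell'=\chi\ell+\phi$, where $\chi(\theta)=\min\{1,(M+1-\|\theta\|)_+\}$. Then $\ell'\le\ell+\phi$, and $\ell'$ is $3\Lambda$-Lipschitz. By (8) and Jensen's inequality,

$$
F'\ge F-\log\mathbb E_\pi e^{-\phi}-1/K,\qquad\ell'_{t_K}\le\ell+\phi+3\Lambda\sqrt{\tau_0P}. \tag{12}
$$

Work in the coordinates $y$. Set $\beta=18\sqrt\eta$, $\sigma_k=\beta\tau_k$ and $r_k=\tau_k-\tau_0$, and define $w_k=-G_{\sigma_k}\psi_{r_k}$.

**One round.** We claim that, for all $y$, $m$ and $0\prec A\preceq3\sqrt{s_k}I$,

$$
\mathbb E\big[w_k(m+AU)+c_{s_k}(y,m+AU,A)\big]\ge w_{k-1}(y)-\beta\eta P. \tag{13}
$$

Let $v=\sigma_k/(9s_k)$. Since $s_k\le\eta\tau_k$, we have $v\ge2/\sqrt\eta\ge2$. Split $\sqrt{\sigma_k}Z$ into independent Gaussians with covariances $vA^2$ and $\sigma_kI-vA^2\succeq0$. By Lemma 3, $AU+\sqrt{\sigma_k}Z$ is dominated in convex order by a centered Gaussian with covariance

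$$
A^2+\sigma_kI+\tfrac2vA^2\preceq A^2+(\sigma_k+\beta s_k)I\preceq A^2+e^{2\eta}\sigma_{k-1}I .
$$

Let $X\sim\mathcal N(0,\sigma_{k-1}I)$ be independent of $Z$. Convexity of $\psi_{r_k}$ gives

$$
\mathbb E\,w_k(m+AU)\ge-\mathbb E\,\psi_{r_k}(m+e^\eta X+AZ).
$$

For each value of $X$, the Gibbs variational principle gives

$$
-\mathbb E_Z\,\psi_{r_k}(m+e^\eta X+AZ)+\mathrm{KL}\big(\mathcal N(m+e^\eta X,A^2)\,\|\,\mathcal N(y+X,s_kI)\big)\ge-\psi_{r_{k-1}}(y+X).
$$

By (2), the average of this KL term exceeds $\mathbb E\,c_{s_k}(y,m+AU,A)$ by

$$
\frac{(e^\eta-1)^2\sigma_{k-1}P}{2s_k}=\frac{(e^\eta-1)\beta P}2\le\beta\eta P .
$$

Averaging over $X$ proves (13).

**All rounds.** Convexity gives $w_K\le-\psi_R$. Since $\ell'$ is $3\Lambda$-Lipschitz, $\psi_0(y)\le\|y\|^2/2+3\Lambda\|y\|$. Hence $w_0(0)\ge-CP\sqrt{P/K}$ by (7).

Now sum (13) over the rounds, and use (6) and (12). With uniform perturbations,

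$$
\mathbb E[\text{cost}]+\mathbb E\,\phi(\theta_K)\ \ge\ F-\log\mathbb E_\pi e^{-\phi}-\beta PL-CP\sqrt{P/K}\ \ge\ F-\log\mathbb E_\pi e^{-\phi}-\Delta . \tag{14}
$$

For Theorem 2, take $\phi=0$. In each round, the adversary can pick a point at least as good as the average in (13). This forces a cost of at least $F-\Delta$ against every strategy.

For Theorem 3, insert $\text{cost}\le F+\Delta$ into (14) and replace $\phi$ by $P-\phi$. This gives the first claim. If $\phi$ takes values in $[0,1]$, apply that claim to $\lambda\phi$ and $\lambda(1-\phi)$ with $0<\lambda\le1$. Hoeffding's lemma gives

$$
|\mathbb E\,\phi(\theta_K)-\mathbb E_\pi\phi|\le\lambda/8+2\Delta/\lambda .
$$

Take $\lambda=\sqrt\Delta$ if $\Delta\le1$. Otherwise the second claim is trivial. ∎

## E Proof of Theorem 4

**A common step.** Suppose the adversary plays a centered random vector $\xi$ with $\mathbb E\|A\xi\|^2=\|A\|_F^2$ for all symmetric $A$, or for all diagonal $A$ in part (ii). Applying $\log a\le a-1$ to the eigenvalues of $A/\sqrt h$ gives

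$$
\mathbb E\,c_h(x,m+A\xi,A)\ge\frac{\|m-x\|^2+\|A-\sqrt hI\|_F^2}{2h}=\frac{\mathbb E\|(m+A\xi)-(x+\sqrt h\xi)\|^2}{2h}.
$$

For a $\Lambda$-Lipschitz $g$, one round therefore has value at least $\mathbb E\,g(x+\sqrt h\xi)-\Lambda^2h/2$. For $S_h$, this argument requires $\|\xi\|\le\sqrt P$. For $R_h$, any $\xi$ with covariance $I$ is allowed, because the expectation of a quadratic depends only on the first two moments.

Let $X=\sum_k\sqrt{h_k}\,\xi_k$, with independent copies $\xi_k$. Iterating and using $F\le\mathbb E\,\ell(Z)$, we obtain

$$
\text{value}-F\ge\mathbb E\,\ell(X)-\mathbb E\,\ell(Z)-\Lambda^2/2 . \tag{15}
$$

**Parts (ii) and (iii).** Let $d(\theta)$ be the distance from $\theta$ to the line spanned by $(1,\dots,1)$, and take $\ell=\Lambda(\sqrt P-d)_+$. Then $\mathbb E\,\ell(Z)\le(1-c)\Lambda\sqrt P$.

For (ii), take $\xi=\pm(1,\dots,1)$ with equal probabilities, so that $\ell(X)=\Lambda\sqrt P$. For (iii), let $\xi=Z/\sqrt p$ with probability $p$ and $\xi=0$ otherwise. Then $\mathbb E\,\ell(X)\to\Lambda\sqrt P$ as $p\to0$. In both cases, (15) with $\Lambda=c\sqrt P$ proves the claim.

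**Part (i).** Let $v_0,\dots,v_P$ be unit vectors forming a regular simplex. They satisfy $\sum_jv_j=0$ and $\sum_jv_jv_j^\top=\frac{P+1}PI$. Let $\xi$ be uniform on the points $\sqrt Pv_j$. The variable $\zeta=\langle v_0,\xi\rangle$ equals $\sqrt P$ with probability $1/(P+1)$, and $-1/\sqrt P$ otherwise. Put

$$
z_k=\mathbb E\,e^{i\sqrt{h_k}\zeta}-1,\qquad d_k=\min\big(h_k^{3/2}\sqrt P,\ h_k\big).
$$

We have $|z_k|\le\min(h_k/2,\,2\sqrt{h_k/P})$, and so $|\log(1+z_k)-z_k|\le|z_k|^2\le4d_k/P$.

Define $E(a)=e^{ia}-1-ia+a^2/2$ and $J(z)=\operatorname{Re}z-\operatorname{Im}z$. Then $z_k+h_k/2=\mathbb E\,E(\sqrt{h_k}\zeta)$. For $a\ge0$,

$$
J(E(a))=(\cos a-1+a^2/2)+(a-\sin a)\ge c\min(a^3,a^2).
$$

The positive value of $\zeta$ therefore contributes at least $cd_k$ to $J(z_k+h_k/2)$. The negative value contributes at most $(h_k/P)^{3/2}\le d_k/P$ in absolute value. For large $P$, the number $w=\frac12+\sum_k\log(1+z_k)$ thus satisfies

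$$
J(w)\ge\frac12\Big(1-\sum_kh_k\Big)+c\sum_kd_k\ge c\min\big(1,\sqrt{P/K}\big).
$$

The last inequality is immediate if $\sum_kh_k\le\frac12$, or if the steps larger than $1/P$ sum to at least $\frac14$. Otherwise the remaining steps sum to at least $\frac14$, and Hölder's inequality gives $\sum h_k^{3/2}\ge1/(8\sqrt K)$ over those steps.

Since $|w|\le2$, we have $|e^w-1|\ge c|w|$. It follows that

$$
\big|\mathbb E\,e^{i\langle v_j,X\rangle}-\mathbb E\,e^{i\langle v_j,Z\rangle}\big|=e^{-1/2}|e^w-1|\ge d_*:=c\min\big(1,\sqrt{P/K}\big),
$$

where we may take $d_*\le1$. By symmetry, the difference has the same argument $\varphi$ for every $j$. Choose

$$
\ell(\theta)=\frac{d_*}2\sum_{j=0}^P\big(1+\cos(\langle v_j,\theta\rangle-\varphi)\big).
$$

This loss is $\Lambda$-Lipschitz with $\Lambda=d_*(P+1)/(2\sqrt P)\le\sqrt P$. By (15),

$$
\mathcal E_K-F\ge\frac{(P+1)d_*^2}2-\frac{(P+1)d_*^2}4\ge cP\min(1,P/K).\qquad∎
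$$
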